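# Complexity of Learning: One Reduction for Everyday Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oláh and Szepesvári showed that loading fully connected layered networks is NP-complete when the responses may contain don't care symbols. We derive this from one direct reduction from graph coloring. The same few lines cover look-up and threshold neurons and every positive number of hidden layers.**

## I. Introduction

Training a neural network means choosing the functions of its neurons so that it reproduces given examples. Judd [1] called this *loading* and proved that it is NP-complete in general. Oláh and Szepesvári [2] showed that it remains so for the fully connected layered networks used in practice, if some output bits may be left unspecified.

Their argument has several stages. Graph coloring is reduced to a problem on "compatible groupings" of stimuli. Groupings are then related to networks of look-up neurons by splitting tasks and by induction on the depth. Two of the proofs are deferred to a thesis [3]. Threshold neurons require, in addition, a normal form simulation, a proposition on linear separability in the plane, and separate treatments of two and of more hidden layers. The case of one hidden threshold layer is left as a conjecture.

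That case in fact follows from the theorem of Blum and Rivest [4], and deeper threshold networks were later treated by Hammer [5] and by DasGupta and Hammer [6]. These results need no don't care symbols, and in that respect they are stronger than ours. Their proofs, however, must control what an arbitrary choice of hyperplanes can do. They cannot extend to look-up neurons unless P = NP (see Section V).

In this article we pass directly from graphs to networks. With unit vectors as stimuli, a coloring yields a network made of conjunctions alone. Conversely, a network yields a coloring whatever its neurons compute. So we need no intermediate problem, no simulation of one kind of neuron by another, and no geometry. The hardness proof is in Section III, and membership in NP and the main theorem are in Section IV.

The ingredients have been used before. Starting from coloring and counting the patterns of the narrowest layer are ideas of [2]. Giving each element or vertex its own input coordinate is a device of [4] and of Pitt and Valiant [7]. Our responses are the rows of a partial matrix familiar from low-rank matrix completion [8], [9]. We have not seen [3], and its grouping reduction may use the same responses. What we add is the explicit configuration by conjunctions, which lets one argument replace all the stages above.

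## II. Terminology

We use the framework of [2].

### A. Tasks

An *extended binary task* is a finite set $T\subseteq\{0,1\}^s\times\{0,1,*\}^r$. In an item $(x,y)$ of $T$, we call $x$ the *stimulus* and $y$ the *response*. A binary string is *compatible* with $y$ if it agrees with $y$ wherever $y$ is not $*$. We write $\mathcal T^*$ for the set of all these tasks. A task in which $*$ does not occur is *binary*.

### B. Architectures

An *architecture* is a directed acyclic graph, given explicitly, whose nodes are input sites and neurons. Input sites have no incoming edges, and some nodes are marked as outputs.

The *fully connected layered* (FCL) architecture of type $(n_0,\dots,n_p)$ has $n_i$ nodes in layer $i$. Layer $0$ holds the input sites, layer $p$ holds the outputs, and the layers between them are *hidden*. A neuron reads the whole preceding layer and nothing else. Let $\mathcal A_p$ be the family of FCL architectures of type $(n_0,\dots,n_p)$ with $n_1,\dots,n_{p-1}\ge2$.

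### C. Node functions

A *basis* is a class of Boolean functions. The basis LUF contains all of them. The basis LSF contains the threshold functions, which take the value 1 exactly when $a\cdot x>\theta$, for some real weight vector $a$ and threshold $\theta$.

A *conjunction* tests whether $x_i=1$ for all $i\in I$ and $x_j=0$ for all $j\in J$, where $I$ and $J$ are disjoint and may be empty. This test can be written as

$$\sum_{i\in I}x_i-\sum_{j\in J}x_j>|I|-\tfrac12,$$

so both bases contain all conjunctions.

### D. The computational problem

A *configuration* of $A$ over a basis $\mathcal F$ gives each neuron a function from $\mathcal F$, which it applies to the values of its predecessors. The configuration *performs* $T$ if, for each $(x,y)\in T$, its output on $x$ is compatible with $y$. We write $A<_{\mathcal F}T$ if such a configuration exists. For a *domain* $\mathcal D$ of pairs $(A,T)$, put

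$$\mathrm{Perf}_{(\mathcal D,\mathcal F)}=\{(A,T)\in\mathcal D: A<_{\mathcal F}T\}.$$

Loading asks for the configuration itself, so it is at least as hard as this decision problem.

As in [2], the instance is understood to come from $\mathcal D$. If the verifier must also check this, then membership in NP presupposes that it can do so in polynomial time. (Some convention is needed, since an arbitrary domain may be undecidable.) Hardness does not depend on this convention.

## III. Loading with conjunctions

### A. The task of a graph

Let $G$ be a simple graph on the vertices $1,\dots,n$, and let $e_v\in\{0,1\}^n$ be the $v$-th unit vector. We ask output neuron $u$ to accept $u$ and to reject the neighbors of $u$. That is, $T_G=\{(e_v,y_v):1\le v\le n\}$, where

$$
(y_v)_u=\begin{cases}1&\text{if }u=v,\\ 0&\text{if }uv\text{ is an edge},\\ *&\text{otherwise.}\end{cases}
$$

### B. Results

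**Proposition III.1** *Let $\mathcal F$ be a basis containing all conjunctions. Let $A$ be the FCL architecture of type $(n,n_1,\dots,n_{p-1},n)$, where $p\ge2$, and let $w$ be the size of its smallest hidden layer. Then $A<_{\mathcal F}T_G$ if and only if $G$ is $2^w$-colorable.*

*Proof.* Suppose that a configuration performs $T_G$. Fix a hidden layer of size $w$, and color each vertex $v$ with the string $c(v)\in\{0,1\}^w$ that this layer shows on the stimulus $e_v$. This string determines the output of the network. If $uv$ is an edge, then output neuron $u$ gives 1 on $e_u$ and 0 on $e_v$. Hence $c(u)\ne c(v)$.

Conversely, let $c$ be a proper coloring with colors in $\{0,1\}^w$. We use the first $w$ neurons of each hidden layer. The others get the empty conjunction and are ignored.

- Neuron $j$ of the first hidden layer tests whether $x_u=0$ for all $u$ with $c(u)_j=0$. On $e_v$ the test fails exactly when $c(v)_j=0$, so these $w$ neurons show $c(v)$.
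- Each further hidden layer copies these $w$ bits.
- Output neuron $u$ tests whether these $w$ bits equal $c(u)$.

All these functions are conjunctions. On $e_v$, output neuron $u$ gives 1 exactly when $c(v)=c(u)$. Thus it gives 1 if $u=v$, and 0 if $uv$ is an edge. □

The only outside fact needed for hardness is that deciding whether a graph is 3-colorable is NP-complete [10].

**Theorem III.1** *Fix $p\ge2$, hidden layer sizes $n_1,\dots,n_{p-1}\ge2$, and a basis $\mathcal F$ containing all conjunctions. Deciding $A<_{\mathcal F}T$ for extended binary tasks and FCL architectures with these hidden layers is NP-hard.*

*Proof.* Let $w=\min(n_1,\dots,n_{p-1})$. Given a graph $H$, form $G$ by adding $2^w-3$ new vertices, each adjacent to all other vertices. Each new vertex needs a color of its own, so $H$ is 3-colorable if and only if $G$ is $2^w$-colorable. By Proposition III.1, this is equivalent to $A<_{\mathcal F}T_G$ for the architecture $A$ described there. Since $w$ is fixed, $(A,T_G)$ can be written down in polynomial time. □

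## IV. Loading with LUF and LSF functions

It remains to give short certificates. A *trace* for $(A,T)$ assigns a bit to every node of $A$ for every item of $T$, so that the input sites carry the stimulus and the outputs are compatible with the response. A trace thus gives each neuron a list of $|T|$ pairs $(z,b)$, where $z$ is the string on its predecessors and $b$ is its own bit. The trace is *valid* over $\mathcal F$ if, for each neuron, some $f\in\mathcal F$ satisfies $f(z)=b$ throughout its list.

**Proposition IV.1** *For any architecture, $A<_{\mathcal F}T$ holds if and only if a valid trace exists. For LUF and LSF, validity can be tested, and a configuration obtained from a valid trace, in polynomial time.*

*Proof.* Running a configuration that performs $T$ produces a valid trace. Conversely, give each neuron a function that fits its list. Evaluating the neurons in feed-forward order then reproduces the trace, so $T$ is performed.

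For LUF, a list can be fitted exactly when no $z$ occurs with both bits. The function is specified by the listed strings with $b=1$, and is 0 elsewhere.

For LSF, we require $a\cdot z\ge\theta+1$ when $b=1$, and $a\cdot z\le\theta$ when $b=0$. The margin 1 loses nothing, since the list is finite and $(a,\theta)$ can be scaled. A system of linear inequalities with rational coefficients can be solved, or found infeasible, in polynomial time [11]. □

We now obtain the main theorem.

**Theorem IV.1** *Let $\mathcal F$ be LUF or LSF, and let $\mathcal D$ be any domain containing $\mathcal A_p\times\mathcal T^*$ for some $p\ge2$. Then $\mathrm{Perf}_{(\mathcal D,\mathcal F)}$ is NP-complete.*

*Proof.* Apply Theorem III.1 with all hidden layers of size two. Its instances lie in $\mathcal A_p\times\mathcal T^*$, so the problem is NP-hard. A trace has polynomial size, so the problem is in NP by Proposition IV.1. □

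For LUF this is Theorem III.4 of [2]. For LSF it gives their Theorem IV.1 when $p\ge4$, their Theorem IV.2 when $p=3$, and their conjecture when $p=2$.

We remark that the printed proof of Theorem IV.2 in [2] equates performability through a two-neuron layer with a partition of the stimuli into at most three compatible groups. That equivalence fails for $T_{K_4}$. Its four responses are distinct binary strings, so it needs four groups, yet it is performable by Proposition III.1. The argument above also closes this gap.

## V. Binary tasks: writing down the trace

For completeness we include the companion result, Theorem V.1 of [2]. The idea of the proof is theirs, with traces in place of the recursive splitting of tasks.

**Theorem V.1** *Binary tasks can be loaded in polynomial time into all FCL architectures over LUF, and into FCL architectures without hidden layers over LSF.*

*Proof.* If there is no hidden layer, a binary task has only one trace, and Proposition IV.1 applies to both bases.

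Otherwise the basis is LUF. Let $w$ be the size of the smallest hidden layer. Reject if some stimulus has two different responses. Reject also if there are more than $2^w$ different responses, since the network has at most $2^w$ possible outputs.

In the remaining case, give the different responses distinct $w$-bit codes. For each item, write the code of its response, padded with zeros, on every hidden layer. In this trace the string on each layer determines the string on the next. The trace is therefore valid, and Proposition IV.1 supplies the configuration. □

## VI. Conclusion

The hardness results of [2] for layered networks all follow from one equivalence: a network whose narrowest hidden layer has $w$ neurons can perform $T_G$ exactly when $G$ is $2^w$-colorable. One direction uses only that neurons output bits, and the other only that they can compute conjunctions. Hardness therefore holds for every basis between the conjunctions and LUF, and for every fixed nonempty sequence of hidden layers of size at least two.
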